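# Sharp Rates for the Sections of Epi-Convergent Bivariate Convex Functions

Claude

*Autonomous unpublished manuscript*

Suppose that two mappings from $\mathbb R^M$ to $\mathbb R^N$ have compact convex graphs of bounded diameter at Hausdorff distance $\varepsilon$. We prove that the distance between their values, truncated at $1$, is $O(\varepsilon)$ in the Lorentz space $L^{1,(N+1)/2}$, and that this space is optimal. Hence the worst integrated error has exact order $\varepsilon(\log\frac1\varepsilon)^{(N-1)/(N+1)}$. For convex lower semicontinuous functions on $\mathbb R^N\times\mathbb R^M$ and localized epi-distances, the exponent is $N/(N+2)$. We also determine how badly a finite coercive convex function on $\mathbb R^N$, $N\ge2$, can violate the Kurdyka–Łojasiewicz inequality. Its coercive linear perturbations violate the inequality only on a set of Hausdorff dimension at most $N-2$, and this bound is attained.

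Keywords: Convex functions, graph-convex mappings, epi-convergence, rates of convergence, metric regularity, level sets, Kurdyka–Łojasiewicz inequality

Mathematics Subject Classification: 49J53, 52A41, 90C25, 90C31

## Introduction

Let $f_n$, $n\ge 0$, be convex lower semicontinuous (lsc) functions on $\mathbb R^N\times\mathbb R^M$, and suppose that the projection of $\operatorname{dom}f_0$ on $\mathbb R^M$ has interior points. Bagh [3] proved, under a mild minorization condition, that if $f_n(\cdot,y)$ epi-converges to $f_0(\cdot,y)$ for every $y$, then $f_n$ epi-converges to $f_0$. He deduced the corresponding passage from pointwise to graph convergence for mappings with closed convex graphs. Conversely, joint convergence gives convergence of the sections in the interior of the projected domain [10, 12]. So the two modes of convergence agree, apart from a null set of sections.

We ask how far this equivalence can be improved to one between rates. The passage from the sections to the graph has an elementary sharp Hölder rate (Proposition 1.8). The converse is more delicate. If two bounded convex graphs are at distance $\varepsilon$, the classical estimate, which goes back to Robinson [11], bounds the distance between the sections at $y$ by a multiple of $\varepsilon/r$. Here $r$ is the distance from $y$ to the boundary of the domain. This cannot be improved at a prescribed $y$. It gives a weak $L^1$ bound of order $\varepsilon$ and an integrated error $O(\varepsilon\log\frac1\varepsilon)$.

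The closest negative result that we know is the planar example of Bolte, Daniilidis, Ley and Mazet [4], further developed in [5]. It is a convex function whose level sets have infinite total variation in the Hausdorff distance, so that the Kurdyka–Łojasiewicz inequality fails.

We close the gap between that estimate and that example. For sections in $\mathbb R^N$, the error is $O(\varepsilon)$ in $L^{1,(N+1)/2}$, and up to a constant every distribution of errors allowed by this bound is reached. Section 1 proves this for set-valued mappings, and Section 2 for bivariate functions. Sections 3 and 4 give the corresponding sharp statements on metric regularity and level sets. Section 5 shows that the loss is confined to exceptional directions of slicing.

## 1. The main result

Our mappings go from $\mathbb R^M$ to $\mathbb R^N$, so that $y\in\mathbb R^M$ always labels the sections. Positive constants $C,c$ depend only on $M$ and $N$. In any dimension, $\mathbb B$ is the closed Euclidean unit ball and $Q$ is the cube $\{|z|_\infty\le1\}$. We write
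$$e(A,B)=\sup_{x\in A}\operatorname{dist}(x,B),\qquad \operatorname{haus}(A,B)=\max\{e(A,B),e(B,A)\},$$
with $e(\emptyset,B)=0$, and $e(A,\emptyset)=\infty$ if $A\ne\emptyset$. For nonempty compact convex sets with support functions $h_A,h_B$,
$$e(A,B)=\max_{|u|=1}\,(h_A(u)-h_B(u))^+.\tag{1}$$

Put $\Delta=\sqrt{M+N}$. Let $\mathcal G$ be the class of mappings $S:\mathbb R^M\rightrightarrows\mathbb R^N$ whose graphs are nonempty, compact, convex and of diameter at most $\Delta$. For $S,T\in\mathcal G$, set
$$d(S,T)=\operatorname{haus}(\operatorname{gph}S,\operatorname{gph}T),\qquad \delta_{S,T}(y)=\min\{1,\operatorname{haus}(S(y),T(y))\}.$$
The support function $h(y,u)$ of $S(y)$ is concave and upper semicontinuous in $y\in\operatorname{dom}S$. In particular, $\delta_{S,T}$ is a Borel function.

For a measurable $g\ge0$ and $q\ge1$, let $\lambda_g(t)=\operatorname{vol}\{g>t\}$. The Lorentz quasi-norm of $g$ is
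$$\|g\|_{1,q}=\Big(\int_0^\infty (t\lambda_g(t))^q\,\frac{dt}t\Big)^{1/q}.$$
It is positively homogeneous, and for $q=1$ it is the $L^1$ norm. Minkowski's inequality, applied to the distribution functions, gives
$$\|\max_i g_i\|_{1,q}\le\sum_i\|g_i\|_{1,q},\qquad \|g\|_{1,q}\le\int_{v^\perp}\big\|g|_{z+\mathbb Rv}\big\|_{1,q}\,dz\quad(v\neq0),\tag{2}$$
where lines carry arc length. If $g$ is nonincreasing on $(0,\infty)$, then
$$\|g\|_{1,q}^q=\int_0^\infty (s\,g(s))^q\,\frac{ds}s,\tag{3}$$
since both sides equal $q\iint_{0<t<g(s)}(st)^{q-1}\,ds\,dt$. Functions on $(0,1)$ are extended by zero.

**Theorem 1.1.** *Let $q=(N+1)/2$.*

(i) *For all $S,T\in\mathcal G$,*
$$\|\delta_{S,T}\|_{1,q}\le C\,d(S,T).$$

(ii) *Let $\gamma:(0,1)\to[0,\infty)$ be nonincreasing, with $\|\gamma\|_{1,q}\le1$. There is $S\in\mathcal G$ whose translates $S_\varepsilon(y)=S(y-\varepsilon e_1)$ satisfy, for every $\varepsilon>0$,*
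$$d(S,S_\varepsilon)=\varepsilon,\qquad \delta_{S,S_\varepsilon}(y)\ge\min\{1,c\,\varepsilon\gamma(y_1)\}\quad\text{for all }y\in(0,1)^M.$$

The proof of (i) reduces the problem to lines in the parameter space. Along a line, errors at different distances from the boundary are controlled by the steps of a nested family of convex sets. A step of size $a$ uses up volume at least $ca^q$ in the parallel bodies. For (ii), we show that a step of size $a$ can always be made at the cost of volume at most $Ca^q$.

**Remark 1.2.** Up to constants, (i) is the only upper bound on the distribution of the error. Indeed, let $g:(0,1)^M\to[0,1]$ satisfy $\|g\|_{1,q}\le c\varepsilon$. Applying (ii) to the decreasing rearrangement of $g/(c\varepsilon)$ gives two mappings at distance $\varepsilon$ with $\lambda_\delta\ge\lambda_g$.

**Remark 1.3.** No interiority assumption is needed in (i). The set where exactly one of $S(y)$, $T(y)$ is empty has measure $O(d(S,T))$, so empty sections are not the source of the logarithm in Corollary 1.7.

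We need three lemmas.

**Lemma 1.4.** *Let $S,T\in\mathcal G$ and $d(S,T)\le\varepsilon$. For $y\in\operatorname{dom}S$,*
$$\operatorname{haus}(S(y),T(y))\le\varepsilon+\max_{v\in\{-1,1\}^M}e(S(y),S(y+\varepsilon v)).$$

**Proof.** Call the maximum $\omega$. We may assume $\omega<\infty$, so that $y+\varepsilon Q\subset\operatorname{dom}S$.

Let $x\in S(y)$. For each $v$, choose $x_v\in S(y+\varepsilon v)$ within $\omega$ of $x$. Then choose $(y_v',x_v')\in\operatorname{gph}T$ within $\varepsilon$ of $(y+\varepsilon v,x_v)$. The vector $y'_v-y$ lies in the closed orthant containing $v$. No linear functional is negative on all these vectors, so $y$ is a convex combination of the $y_v'$. The same combination of the $x_v'$ belongs to $T(y)$ and lies within $\varepsilon+\omega$ of $x$.

Now let $x\in T(y)$, and choose $(y',x')\in\operatorname{gph}S$ within $\varepsilon$ of $(y,x)$. Since $2y-y'\in y+\varepsilon Q$, concavity gives, for $|u|=1$,
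$$h(y',u)-h(y,u)\le h(y,u)-h(2y-y',u)\le\max_v\,[h(y,u)-h(y+\varepsilon v,u)]\le\omega .$$
By (1), $\operatorname{dist}(x',S(y))\le\omega$. Hence $\operatorname{dist}(x,S(y))\le\varepsilon+\omega$. $\square$

The next lemma passes to parallel bodies, a device familiar from Dudley's work on polytope approximation [6].

**Lemma 1.5.** *Let $q=(N+1)/2$. Let $A:\mathbb R\rightrightarrows\mathbb R^N$ have a compact convex graph, domain $[0,\ell]$, and range of diameter at most $\theta$, where $\theta>0$. For $0<s\le\ell$, put*
$$D(s)=\bigcup_{0\le s'\le s}A(s'),\qquad a(s)=\operatorname{haus}(D(s/2),D(s)).$$
*Then*
$$\int_0^\ell a(s)^q\,\frac{ds}s\le C\theta^q.\tag{4}$$
*For each $\varepsilon>0$, the function $s\mapsto e(A(s),A(s-\varepsilon))$ is nonincreasing on $(0,\infty)$, and*
$$e(A(s),A(s-\varepsilon))\le 2\varepsilon\,a(s)/s\qquad(2\varepsilon\le s\le\ell).\tag{5}$$

**Proof.** Each $D(s)$ is a projection of a compact convex set, and $D(s)$ increases with $s$. Put $V(s)=\operatorname{vol}(D(s)+\theta\mathbb B)$, so that $V(s)\le C\theta^N$.

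Choose a unit vector $u$ with $h_{D(s)}(u)-h_{D(s/2)}(u)=a(s)$, and a point $x\in D(s)$ maximizing $\langle u,\cdot\rangle$. The cap
$$\{z\in x+\theta\mathbb B:\ \langle u,z-x\rangle>\theta-a(s)\}$$
lies in $D(s)+\theta\mathbb B$ and misses $D(s/2)+\theta\mathbb B$. Its height is $a(s)\le\theta$, and its base has radius at least $\sqrt{\theta a(s)}$. Therefore
$$c\,\theta^{(N-1)/2}a(s)^q\le V(s)-V(s/2).$$
For $0<\alpha<\ell$,
$$\int_\alpha^\ell (V(s)-V(s/2))\frac{ds}s=\int_{\ell/2}^{\ell}V(s)\frac{ds}s-\int_{\alpha/2}^{\alpha}V(s)\frac{ds}s\le C\theta^N.$$
This proves (4).

Let $h(s,u)$ be the support function of $A(s)$. By (1) and concavity, $e(A(s),A(s-\varepsilon))$ is nonincreasing on $[\varepsilon,\ell]$. It is infinite at the points $s<\varepsilon$ of the domain, and zero for $s>\ell$. So it is nonincreasing on $(0,\infty)$.

Finally, let $2\varepsilon\le s\le\ell$, and suppose $\eta=h(s,u)-h(s-\varepsilon,u)>0$ for a unit vector $u$. By concavity, $h(\cdot,u)$ increases on $[0,s/2]$, so $h_{D(s/2)}(u)=h(s/2,u)$. Using concavity again,
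$$a(s)\ge h(s,u)-h(s/2,u)\ge \frac{s\eta}{2\varepsilon}.$$
This proves (5). $\square$

Interpolation of nested convex sets by Minkowski combinations is a classical technique; see [8] and [4, 5]. The next lemma combines it with a greedy choice of the sets.

**Lemma 1.6.** *Let $q=(N+1)/2$. There is $c_0>0$ with the following property. If $a_j\ge0$ and $\sum_{j\ge0}a_j^q\le c_0$, then there exist unit vectors $u_j$ with negative last coordinate, and a mapping $A:[0,1]\rightrightarrows[0,1]^N$ with nonempty values and compact convex graph, whose support function satisfies*
$$h(s,u_j)-h(s',u_j)\ge 2^ja_j\,(s-s')\qquad(0\le s'\le s\le2^{-j}).\tag{6}$$

**Proof.** Put $P_0=[0,1]^N$ and $z=2e_N$. Given $P_j$, with support function $h_j$, let $x_j$ be a point of $P_j$ farthest from $z$. Put $u_j=(x_j-z)/|x_j-z|$. Its last coordinate is negative, and $h_j(u_j)=\langle u_j,x_j\rangle$. Define
$$P_{j+1}=\{x\in P_j:\ \langle u_j,x\rangle\le h_j(u_j)-a_j\}.$$
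The removed part lies in a cap of height $a_j$ of the ball with center $z$ and radius $|x_j-z|\le\sqrt{N+3}$. Its volume is thus at most $Ca_j^q$. If $c_0$ is small, every $P_j$ has volume at least $1/2$, and the construction never stops. We have
$$h_j\ge h_{j+1},\qquad h_j(u_j)-h_{j+1}(u_j)\ge a_j,$$
and $h_j$ decreases to the support function $h_\infty$ of $\bigcap_jP_j$.

Put $\varphi_j(s)=\min\{1,2^js\}$ and
$$h(s,u)=h_\infty(u)+\sum_{j\ge0}\varphi_j(s)\,(h_j(u)-h_{j+1}(u)),\qquad 0\le s\le1 .$$
For each $u$, this function is continuous and concave in $s$. We have $h(0,\cdot)=h_\infty$. For $s>0$, summation by parts gives
$$h(s,\cdot)=\varphi_0(s)h_0+\sum_{j\ge1}(\varphi_j(s)-\varphi_{j-1}(s))\,h_j,$$
which is a finite convex combination. So $h(s,\cdot)$ is the support function of a nonempty compact convex set $A(s)\subset[0,1]^N$.

The graph of $A$ is defined by the inequalities $\langle u,x\rangle\le h(s,u)$, so it is compact and convex. Every term of the series defining $h$ is nondecreasing in $s$, and its $j$th term gives (6). $\square$

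**Proof of Theorem 1.1.** (i) The function $\delta=\delta_{S,T}$ is at most $1$ and vanishes outside a set of measure $C$. So we may assume $0<d(S,T)\le1$. Let $d(S,T)\le\varepsilon\le1$. For $v\in\{-1,1\}^M$, put
$$\omega_v(y)=\min\{1,e(S(y),S(y+\varepsilon v))\}.$$

Consider a line $z+\mathbb Rv$ that meets $\operatorname{dom}S$, and let $\bar y$ be its last point in $\operatorname{dom}S$ in the direction $v$. Apply Lemma 1.5 to $A(s)=S(\bar y-sv/|v|)$, with $\theta=\Delta$ and with $\varepsilon'=\varepsilon\sqrt M$ in place of $\varepsilon$. Call the resulting function $a_{v,z}$. Set it equal to zero for $s>\ell$, and for lines that miss $\operatorname{dom}S$. By (3), (4) and (5),
$$\big\|\omega_v|_{z+\mathbb Rv}\big\|_{1,q}^q\le\int_0^{2\varepsilon'}s^{q-1}ds+(2\varepsilon')^q\int_0^\ell a_{v,z}(s)^q\frac{ds}s\le C\varepsilon^q.$$
The relevant $z\in v^\perp$ form a set of measure at most $C$. Hence (2) gives
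$$\|\max_v\omega_v\|_{1,q}\le C\varepsilon.\tag{7}$$

By Steiner's formula, $Z=(\operatorname{dom}S+\varepsilon\mathbb B)\setminus\operatorname{dom}S$ has measure at most $C\varepsilon$. Since $\operatorname{dom}T\subset\operatorname{dom}S\cup Z$, Lemma 1.4 yields
$$\delta\le\max\{\mathbf 1_Z,\ 2\varepsilon\mathbf 1_{\operatorname{dom}S},\ 2\max_v\omega_v\}.$$
Now (i) follows from (2) and (7). For later use, we also integrate the last inequality and apply (5):
$$\int\delta\,dy\le C\varepsilon\Big(1+\sum_v\int_{v^\perp}\int_\varepsilon^\Delta a_{v,z}(s)\,\frac{ds}s\,dz\Big).\tag{8}$$

(ii) Put $a_j=c\,2^{-j}\gamma(2^{-j-1})$. Splitting the integral (3) over the intervals $[2^{-j-2},2^{-j-1}]$ gives $\sum_j a_j^q\le(4c)^q/\log2$. Choose $c\le1$ so small that Lemma 1.6 applies. By (6),
$$h(s,u_j)-h(s-\varepsilon,u_j)\ge c\,\varepsilon\gamma(s)\qquad(2^{-j-1}\le s<2^{-j},\ 0<\varepsilon\le s).\tag{9}$$

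Let $S(y)=A(y_1)$ on $[0,1]^M$, and $S(y)=\emptyset$ elsewhere. Then $S\in\mathcal G$, and $d(S,S_\varepsilon)=\varepsilon$ by (1). Let $y\in(0,1)^M$. If $y_1<\varepsilon$, then $\delta_{S,S_\varepsilon}(y)=1$. Otherwise, (1) and (9) give the required bound. $\square$

**Corollary 1.7.** *For $S\in\mathcal G$ and $0<\varepsilon\le1/2$, put $L=\log(1/\varepsilon)$ and*
$$m_S(\varepsilon)=\sup\Big\{\int\delta_{S,T}\,dy:\ T\in\mathcal G,\ d(S,T)\le\varepsilon\Big\}.$$
*Then*
$$c\,\varepsilon L^{\frac{N-1}{N+1}}\le\sup_{S\in\mathcal G}m_S(\varepsilon)\le C\varepsilon L^{\frac{N-1}{N+1}}.$$
*If $N\ge2$, then $m_S(\varepsilon)=o\big(\varepsilon L^{\frac{N-1}{N+1}}\big)$ as $\varepsilon\to0$ for each fixed $S$, and there is one $S$ with $m_S(\varepsilon)\ge c\,\varepsilon L^{\frac{N-1}{N+1}}/\log L$ for all small $\varepsilon$.*

**Proof.** The exponent equals $1-1/q$. By Hölder's inequality,
$$\int\delta\,dy=\int_0^1\lambda_\delta(t)\,dt\le\varepsilon\operatorname{vol}\{\delta>0\}+\|\delta\|_{1,q}\,L^{1-1/q}.\tag{10}$$
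This gives the upper bound. For the lower bound, apply Theorem 1.1(ii) to
$$\gamma(s)=(1+L)^{-1/q}\min\{1/s,1/\varepsilon\}.$$
It satisfies $\|\gamma\|_{1,q}\le1$, $\varepsilon\gamma\le1$ and $\int_0^1\gamma=(1+L)^{1-1/q}$.

Let $N\ge2$, so that $q>1$. By (4) and Hölder's inequality, each inner integral in (8) is at most $CL^{1-1/q}$. Splitting it at a small fixed value of $s$ shows that it is also $o(L^{1-1/q})$. Dominated convergence gives the statement for fixed $S$.

Finally, put $\Lambda(s)=3+\log(1/s)$ and
$$\gamma(s)=\frac{c}{s\,\Lambda(s)^{1/q}\log\Lambda(s)}.\tag{11}$$
This function is decreasing, and $\|\gamma\|_{1,q}\le1$ if $c$ is small. Moreover, $\varepsilon\gamma\le1$ on $(\varepsilon,1)$ and
$$\int_\varepsilon^1\gamma\,ds\ge \frac{cL}{\Lambda(\varepsilon)^{1/q}\log\Lambda(\varepsilon)}.$$
Theorem 1.1(ii) completes the proof. $\square$

For comparison, here is the rate in the direction treated in [3].

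**Proposition 1.8.** *Let $S,T\in\mathcal G$, $\mu=\operatorname{vol}(\operatorname{dom}S)>0$ and $\eta=\int\delta_{S,T}\,dy<\mu/2$. Then*
$$d(S,T)\le(1+\Delta)(2\eta/\mu)^{1/(M+1)},$$
*and the exponent cannot be increased.*

**Proof.** The set $Y=\operatorname{dom}S\cap\operatorname{dom}T$ has measure at least $\mu-\eta>\mu/2$. Take $\tau\in(0,1)$ with $\tau^{M+1}>2\eta/\mu$, and a point $(y_0,x_0)$ of either graph. The set $(1-\tau)y_0+\tau Y$ has measure greater than $\tau^M\mu/2$, so it contains a point $y$ with $\delta_{S,T}(y)<\tau$. By convexity, the same graph contains a point $(y,x)$ within $\tau\Delta$ of $(y_0,x_0)$. The other graph contains a point within $\tau$ of $(y,x)$. Thus $d(S,T)\le(1+\Delta)\tau$, and we let $\tau$ decrease.

For sharpness, define on $\frac12Q$
$$S(y)=[\,|y|_\infty,\tfrac12\,]\,e_1,\qquad T(y)=[\,\max\{|y|_\infty,\varepsilon\},\tfrac12\,]\,e_1.$$
Then $d(S,T)=\varepsilon$ and $\eta\le2^M\varepsilon^{M+1}$. $\square$

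## 2. Bivariate convex functions

Epigraphs are unbounded, so we use the localized distances of Attouch and Wets [2], in the form
$$\operatorname{haus}_\rho(A,B)=\max\{e(A\cap\rho Q,B),\,e(B\cap\rho Q,A)\}.$$
For functions, $\operatorname{haus}_\rho$ is applied to the epigraphs. Epi-convergence of proper lsc functions is equivalent to convergence in $\operatorname{haus}_\rho$ for every $\rho$; see [12].

Fix $\rho\ge1$. Given $f,g:\mathbb R^N\times\mathbb R^M\to\mathbb R\cup\{+\infty\}$, put
$$\delta_{f,g}(y)=\min\{1,\operatorname{haus}_\rho(f(\cdot,y),g(\cdot,y))\}$$
for $y\in\rho Q$, and $\delta_{f,g}(y)=0$ elsewhere.

**Theorem 2.1.** *Let $q=(N+2)/2$ and $0<\varepsilon\le1/2$.*

(i) *Suppose that $f,g$ are convex and lsc, that both epigraphs meet $\rho Q$, and that $\operatorname{haus}_{2\rho}(f,g)\le\varepsilon$. Then*
$$\|\delta_{f,g}\|_{1,q}\le C_\rho\,\varepsilon,\qquad\int\delta_{f,g}\,dy\le C_\rho\,\varepsilon\Big(\log\frac1\varepsilon\Big)^{\frac N{N+2}},$$
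*where $C_\rho$ depends only on $M,N,\rho$.*

(ii) *Let $\gamma:(0,1)\to[0,\infty)$ be nonincreasing, with $\|\gamma\|_{1,q}\le1$. There is $f$, independent of $\varepsilon$ and $\rho$, such that $f$ and $g(x,y)=f(x,y-\varepsilon e_1)$ satisfy the assumptions of* (i) *and*
$$\delta_{f,g}(y)\ge\min\{1,c\,\varepsilon\gamma(y_1)\}\quad\text{on }(0,1)^M.$$
*In particular, both bounds in* (i) *are sharp.*

**Proof.** (i) Put $K=\operatorname{epi}f\cap2\rho Q$ and $K'=\operatorname{epi}g\cap2\rho Q$. Given $p\in K$, choose $p'\in\operatorname{epi}g$ within $\varepsilon$ of $p$, and choose $p_0\in\operatorname{epi}g\cap\rho Q$. With $\tau=\varepsilon/(\rho+\varepsilon)$, the point $(1-\tau)p'+\tau p_0$ belongs to $K'$ and lies within $C\varepsilon$ of $p$. By symmetry, $\operatorname{haus}(K,K')\le C\varepsilon$.

Regard $K,K'$ as graphs of mappings from $\mathbb R^M$ to $\mathbb R^{N+1}$. Since $\rho\geq1$, for $y\in\rho Q$ we have
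$$\delta_{f,g}(y)=\min\{1,\operatorname{haus}_\rho(K(y),K'(y))\}\le\min\{1,\operatorname{haus}(K(y),K'(y))\}.$$
Scale both graphs by $1/(4\rho)$ and apply Theorem 1.1(i) with $N+1$ in place of $N$. This proves the first bound, and the second follows from (10).

(ii) Take the mapping $S$ from the proof of Theorem 1.1(ii), with values in $[0,1]^{N+1}$. Put
$$f(x,y)=\inf\{t:\ (x,t)\in S(y)\}.$$
The epigraph of $f$ is the sum of a compact convex set and an upward ray, so $f$ is convex and lsc. The other assumptions of (i) are immediate.

Let $y\in(0,1)^M$. The vectors $u_j$ have negative last coordinate. Hence the support function of $\operatorname{epi}f(\cdot,y)$ at $u_j$ is $h(y_1,u_j)$, and it is attained in $S(y)\subset\rho Q$. Thus (9) gives the bound when $y_1\ge\varepsilon$. When $y_1<\varepsilon$, we have $\delta_{f,g}(y)=1$. Sharpness follows as in Remark 1.2 and Corollary 1.7. $\square$

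## 3. Metric regularity

In the rest of the paper, $q=(N+1)/2$. For $S\in\mathcal G$ and $y\in\operatorname{int}\operatorname{dom}S$, let
$$\operatorname{lip}S(y)=\limsup_{y',y''\to y,\ y'\ne y''}\frac{\operatorname{haus}(S(y'),S(y''))}{|y'-y''|},$$
and put $\operatorname{lip}S=0$ elsewhere. At an interior point $y$, this is the infimum of the constants $\kappa$ for which the metric regularity estimate
$$\operatorname{dist}(x,S(y'))\le\kappa\operatorname{dist}(y',S^{-1}(x)\cap V)\qquad(x\in\mathbb R^N,\ y'\in V)$$
holds on some neighborhood $V$ of $y$. Robinson's estimate [11] places $\operatorname{lip}S$ in weak $L^1$. The optimal space is smaller.

**Corollary 3.1.** *Every $S\in\mathcal G$ satisfies $\|\operatorname{lip}S\|_{1,q}\le C$. For every $\gamma$ as in Theorem 1.1(ii), some $S\in\mathcal G$ satisfies $\operatorname{lip}S(y)\ge c\gamma(y_1)$ on $(0,1)^M$.*

**Proof.** The concave functions $h(\cdot,u)$, $|u|=1$, are uniformly bounded. So they are locally equi-Lipschitz in $\operatorname{int}\operatorname{dom}S$, and $S$ is continuous there.

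Suppose $y+\varepsilon Q\subset\operatorname{int}\operatorname{dom}S$. Let $p$ be a supergradient of $h(\cdot,u)$ at a point $y'$ near $y$. Choose $v\in\{-1,1\}^M$ with $\langle p,v\rangle\le-|p|$. Then
$$\varepsilon|p|\le h(y',u)-h(y'+\varepsilon v,u)\le e(S(y'),S(y'+\varepsilon v)).$$
By continuity, $\operatorname{lip}S(y)\le\varepsilon^{-1}\max_v\omega_v(y)$ for all sufficiently small $\varepsilon$. The first claim follows from (7) and Fatou's lemma, applied first to the distribution functions and then to the integral in $t$. For the second, let $\varepsilon\to0$ in Theorem 1.1(ii). $\square$

## 4. Level sets of convex functions

As in [3], we regard the level sets of a convex function as the values of a graph-convex mapping. Let $f:\mathbb R^N\to\mathbb R$ be convex and coercive, meaning that its level sets are bounded. Put
$$\operatorname{Lev}^r f=\{f\le\min f+r\},\qquad \sigma_f(r)=\inf\{|p|:\ p\in\partial f(x),\ f(x)=\min f+r\}.$$

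The function $\sigma_f$ is nondecreasing on $(0,\infty)$. Indeed, let $x\notin\operatorname{Lev}^rf$, and let $x'$ be its projection on this set. Then $f(x')=\min f+r$, and $x-x'$ is a positive multiple of some $p'\in\partial f(x')$. Monotonicity of $\partial f$ gives $|p|\ge|p'|$ for all $p\in\partial f(x)$.

By [4], $f$ satisfies the Kurdyka–Łojasiewicz inequality near its minimum level exactly when
$$\int_0^1\frac{dr}{\sigma_f(r)}<\infty.\tag{12}$$
This holds for smooth semialgebraic functions [9], but not for all convex functions in the plane [4]. The next theorem identifies what survives for every $f$.

**Theorem 4.1.** *Every coercive convex $f:\mathbb R^N\to\mathbb R$ satisfies*
$$\int_0^1\Big(\frac r{\sigma_f(r)}\Big)^{\frac{N+1}2}\frac{dr}r\le C\,(\operatorname{diam}\operatorname{Lev}^1f)^{\frac{N+1}2}.$$
*Conversely, let $\gamma:(0,1)\to[0,\infty)$ be nonincreasing, with $\int_0^1(r\gamma(r))^{(N+1)/2}\,\frac{dr}r<\infty$. Then there is a coercive convex $f$ with Lipschitz gradient such that $1/\sigma_f\ge\gamma$ on $(0,1)$.*

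**Proof.** If $f(x)=\min f+r$, $p\in\partial f(x)$ and $x'\in\operatorname{Lev}^{r/2}f$, then $r/2\le|p|\,|x-x'|$. Hence
$$r/\sigma_f(r)\le2\operatorname{haus}(\operatorname{Lev}^{r/2}f,\operatorname{Lev}^rf).\tag{13}$$
The first claim follows from (4), applied to $A(r)=\operatorname{Lev}^rf$, $0\le r\le1$.

For the converse, we may add $1$ to $\gamma$. A dilation of the variable $x$ multiplies $1/\sigma_f$ by any desired constant. So it suffices to obtain $1/\sigma_f\ge c\gamma$ when $\gamma>0$ and $\|\gamma\|_{1,q}\le1$.

Take $A$ and $a_j$ from the proof of Theorem 1.1(ii), and put $f_0(x)=\inf\{s:\ x\in A(s)\}$. This function is convex and lsc, with compact domain and minimum $0$. Its Moreau envelope
$$f(x)=\min_{x'}\{f_0(x')+\tfrac12|x-x'|^2\}$$
is convex and coercive, has Lipschitz gradient, and has minimum $0$.

Let $2^{-j-1}\le r<s<2^{-j}$. Near $s$, the function $h(\cdot,u_j)$ is affine, with slope $m\ge2^ja_j\ge c\gamma(r)$. Let $x$ maximize $\langle u_j,\cdot\rangle$ on $A(s)$. For $x'\in\operatorname{dom}f_0$, concavity gives
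$$\langle u_j,x'\rangle\le h(f_0(x'),u_j)\le\langle u_j,x\rangle+m\,(f_0(x')-s).$$
Thus $f_0(x)=s$ and $p=u_j/m\in\partial f_0(x)$. It follows that $\nabla f(x+p)=p$ and $f(x+p)=s+\frac12|p|^2>r$. Since $\sigma_f$ is nondecreasing, $1/\sigma_f(r)\ge m\ge c\gamma(r)$. $\square$

**Corollary 4.2.** *Let $N\ge2$. Every coercive convex $f:\mathbb R^N\to\mathbb R$ satisfies*
$$\int_\varepsilon^1\frac{dr}{\sigma_f(r)}=o\Big(\big(\log\tfrac1\varepsilon\big)^{\frac{N-1}{N+1}}\Big)\qquad(\varepsilon\to0).$$
*The exponent cannot be lowered, even for functions with Lipschitz gradient.*

**Proof.** Use Theorem 4.1 and Hölder's inequality, as in Corollary 1.7. For sharpness, take the function $\gamma$ in (11). $\square$

## 5. Generic sections

Our examples are adapted to one direction of slicing. We now show that they have to be. For $S\in\mathcal G$ and $R\in O(M+N)$, let $S^R$ be the mapping with graph $R(\operatorname{gph}S)$. Let $dR$ denote the Haar probability measure.

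**Theorem 5.1.** *For every $S\in\mathcal G$ there is a function $I:O(M+N)\to[0,\infty]$, with $\int I\,dR\le C$, such that whenever $I(R)<\infty$,*
$$\int\delta_{S^R,T}\,dy\le I(R)\,d(S^R,T)\qquad\text{for all }T\in\mathcal G.$$

**Proof.** We first show that caps have small diameter in most directions, a principle that goes back to [7]. Let $W$ be a nonempty compact convex set of diameter at most $\Delta$ in a Euclidean space of dimension $N+1$. For a unit vector $w$, put
$$W(w,s)=\{x\in W:\ \langle w,x\rangle\ge h_W(w)-s\}.$$
We claim that
$$\int_{|w|=1}\operatorname{diam}W(w,s)\,dw\le C\sqrt s.\tag{14}$$

After a translation, $h_W$ is $\Delta$-Lipschitz. If $0<|w|\le1$, $\tau>0$ and $x,x'\in W(w/|w|,s)$, then
$$\tau\langle e_i,x-x'\rangle\le h_W(w+\tau e_i)+h_W(w-\tau e_i)-2h_W(w)+2s.$$
The integral of this second difference over any segment parallel to $e_i$ telescopes, and is at most $2\Delta\tau^2$. Take the maximum over $x,x'$, integrate over $|w|\le1$, and sum over $i$. This bounds the integral in (14) by $C(\tau+s/\tau)$. Taking $\tau=\sqrt s$ proves the claim.

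Now let $a^R_{v,z}$ be the functions in (8) associated with $S^R$. By (8), and the trivial bound when $d(S^R,T)>1$, we may take
$$I(R)=C\Big(1+\sum_v\int_{v^\perp}\int_0^\Delta a^R_{v,z}(s)\,\frac{ds}s\,dz\Big).$$
Fix $v$. Put $F=\mathbb Rv\times\mathbb R^N$ and $W=(\operatorname{gph}S^R-(z,0))\cap F$. The set $D(s)$ of Lemma 1.5 is a projection of $W(v/|v|,s)$. Hence
$$a^R_{v,z}(s)\le\operatorname{diam}W(v/|v|,s).$$

Replace $R$ by $R'R$, where $R'$ is uniformly distributed among the orthogonal maps that fix $F^\perp$ pointwise. This preserves the Haar measure and replaces $W$ by $R'W$. By (14), the average over $R'$ of the last diameter is at most $C\sqrt s$. The points $z$ with $W\ne\emptyset$ form a set of measure at most $C$, and $\int_0^\Delta\sqrt s\,\frac{ds}s<\infty$. Hence $\int I\,dR\le C$. $\square$

For level sets, changing the direction of slicing means replacing $f$ by $f_u=f-\langle u,\cdot\rangle$. Alexandrov's theorem, applied to the conjugate $f^*$, gives quadratic growth, and hence (12), for almost every $u$ such that $f_u$ is coercive. The exceptional set in fact has codimension at least two. Our count uses Minty's parametrization and is a quantitative version of the dimension bounds for singular sets of convex functions; compare [1].

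**Theorem 5.2.** *Let $N\ge2$ and let $f:\mathbb R^N\to\mathbb R$ be convex. The set $E$ of vectors $u$ such that $f_u$ is coercive and violates (12) has Hausdorff dimension at most $N-2$. For some $f$ with Lipschitz gradient, $E$ contains a subspace of dimension $N-2$.*

**Proof.** The function $f_u$ is coercive exactly when $u\in\operatorname{int}\operatorname{dom}f^*$. It suffices to treat $E\cap U$, where $U$ is a compact subset of this open set.

Put $K_j(u)=\operatorname{Lev}^{2^{-j}}f_u$ for $j\ge1$. Every $x\in K_j(u)$ satisfies $\langle w,x\rangle\le f^*(u+w)-f^*(u)+1$ for all $w$. Since $f^*$ is bounded near $U$, the sets $K_j(u)$, $u\in U$, are uniformly bounded.

*Step 1: at an exceptional $u$, infinitely many level sets contain large triangles.* Let $u\in E\cap U$ and write $K_j=K_j(u)$. By (13) and the monotonicity of $\sigma_{f_u}$,
$$\sum_j\operatorname{haus}(K_j,K_{j+1})=\infty.$$
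Choose a line through two points realizing the diameter of $K_j$. Let $b_j$ be the greatest distance from a point of $K_j$ to this line. The projection of $K_j$ on the line has length $\operatorname{diam}K_j$. The projection of $K_{j+1}$ is a subinterval of length at least $\operatorname{diam}K_{j+1}-2b_j$. Therefore
$$\operatorname{haus}(K_j,K_{j+1})\le\operatorname{diam}K_j-\operatorname{diam}K_{j+1}+4b_j.$$
It follows that $\sum_j b_j=\infty$, so $b_j>j^{-2}$ infinitely often. Since $\operatorname{diam}K_j\ge b_j$, the vector $u$ belongs to infinitely many of the sets
$$E_j=\{u\in U:\ K_j(u)\text{ contains a triangle of area at least }j^{-4}/2\}.$$

*Step 2: covering $E_j$.* Put $\rho_j=2^{-j/2}$. The map $P(z)=z-\operatorname{prox}_f(z)$ is nonexpansive. Let $x\in K_j(u)$ and $p=\operatorname{prox}_f(x+u)$. Then
$$f(p)\ge f(x)+\langle u,p-x\rangle-2^{-j},\qquad f(x)\ge f(p)+\langle x+u-p,x-p\rangle .$$
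Adding these inequalities gives $|P(x+u)-u|=|x-p|\le\rho_j$. Hence $P$ maps the set
$$G_j(u)=u+K_j(u)+\rho_j\mathbb B$$
into $u+2\rho_j\mathbb B$. In particular, $G_j(u)$ and $G_j(u')$ are disjoint when $|u-u'|>4\rho_j$.

For $u\in E_j$, the set $G_j(u)$ has volume at least $cj^{-4}\rho_j^{N-2}$, and all these sets lie in a fixed ball. Taking a maximal separated subset of $E_j$, we cover $E_j$ by $O(j^4\rho_j^{2-N})$ balls of radius $4\rho_j$. For every $\alpha>N-2$,
$$\sum_jj^4\rho_j^{2-N+\alpha}<\infty.$$
Thus the set of points lying in infinitely many $E_j$ has zero $\alpha$-dimensional Hausdorff measure. By Step 1, so does $E\cap U$.

*Step 3: sharpness.* By Corollary 4.2, there is a coercive convex function $g$ on $\mathbb R^2$, with Lipschitz gradient, that violates (12). Put
$$f(x',x'')=g(x')+|x''|^2\qquad\text{on }\mathbb R^2\times\mathbb R^{N-2}.$$
For $u=(0,u'')$, the function $f_u$ is coercive. Taking $x''=u''/2$ shows that $\sigma_{f_u}\le\sigma_g$. Hence $\{0\}\times\mathbb R^{N-2}\subset E$. $\square$

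## References

[1] G. Alberti, L. Ambrosio, P. Cannarsa: On the singularities of convex functions, Manuscripta Math. 76 (1992) 421–435.

[2] H. Attouch, R. J.-B. Wets: Quantitative stability of variational systems. I. The epigraphical distance, Trans. Amer. Math. Soc. 328 (1991) 695–729.

[3] A. Bagh: An epi-convergence result for bivariate convex functions, J. Convex Analysis 11 (2004) 197–208.

[4] J. Bolte, A. Daniilidis, O. Ley, L. Mazet: Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, Trans. Amer. Math. Soc. 362 (2010) 3319–3363.

[5] J. Bolte, E. Pauwels: Curiosities and counterexamples in smooth convex optimization, Math. Program. 195 (2022) 553–603.

[6] R. M. Dudley: Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974) 227–236.

[7] G. Ewald, D. G. Larman, C. A. Rogers: The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, Mathematika 17 (1970) 1–20.

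[8] Y. Kannai: Concavifiability and constructions of concave utility functions, J. Math. Econom. 4 (1977) 1–56.

[9] K. Kurdyka: On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier 48 (1998) 769–783.

[10] L. McLinden, R. C. Bergstrom: Preservation of convergence of convex sets and functions in finite dimensions, Trans. Amer. Math. Soc. 268 (1981) 127–142.

[11] S. M. Robinson: Regularity and stability for convex multivalued functions, Math. Oper. Res. 1 (1976) 130–143.

[12] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).
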